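\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tikz}

\newcommand{\real}{\mathbb{R}}
\newcommand{\mat}[1]{\mathtt{#1}}
\newcommand{\norm}[1]{\| #1 \|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Fitting a Graph to Points in the Plane\\ Is as Hard as Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of the proximity graph of Daitch, Kelner, and Spielman (DKSG), which is defined by a non-negative quadratic program. For points on a line, it can be computed by dynamic programming. We show that the planar case already contains linear programming. Given $n$ linear equations with $L$-bit integer coefficients in $n$ variables restricted to $[-1,1]$, we construct $O(n^2L^2)$ points in the plane, at most two at each location. The DKSG optimum equals an explicit value if and only if the equations are solvable, and in that case an affine map sends the optimal graphs onto the solutions. The reduction is stable under perturbation. It follows that comparing the DKSG optimum with a given number is P-complete, even if no three points are collinear. It also follows that a high-accuracy DKSG algorithm that takes $N^\alpha$ time on $N$ planar points would solve every convex quadratic program with $n$ variables, $n$ rows, and a bounded optimal solution to high accuracy in $n^{2\alpha}$ time. Both time bounds omit factors polynomial in the number of bits.
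\end{abstract}

\section{Introduction}

We study how hard it is to solve a \emph{non-negative convex quadratic programming problem} (NNQ problem) that comes from geometry. A general NNQ problem asks for the minimum of $\mat{x}^t\mat{A}^t\mat{Ax} + \mat{a}^t\mat{x}$ over the non-negative vectors $\mat{x}$ that satisfy $\mat{Bx} \geq \mat{b}$. In a geometric instance, all of the data are determined by a point set, and one may hope that this structure makes a general solver unnecessary.

Our subject is the proximity graph that Daitch, Kelner, and Spielman~\cite{DKS09} proposed for classification, regression, and clustering. The input is a list of $N$ points in $\real^d$. The unknown vector $\mat{w}$ has one coordinate $(\mat{w})_{\mat{pq}}$ for every unordered pair of input points. It is \emph{feasible} if it is non-negative and $\sum_{\mat{q}} (\mat{w})_{\mat{pq}} \geq 1$ for every input point $\mat{p}$. The goal is to find a feasible $\mat{w}$ that minimizes
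\[
f(\mat{w}) = \sum_{\mat{p}} \Bigl\| \sum_{\mat{q}} (\mat{w})_{\mat{pq}}\,(\mat{p}-\mat{q}) \Bigr\|^2 .
\]
Following Cheng and Wong~\cite{CW22}, we refer to it as the DKSG problem.

Cheng, Cheong, Lee, and Ren~\cite{CCLR21} solved the case $d=1$ in $O(N^2)$ time by dynamic programming. They asked for an algorithm in higher dimensions that does not rest on a quadratic programming solver. We show that any high-accuracy algorithm for $d=2$ can itself be used as a general quadratic programming solver.

\subsection{Related work}

Convex quadratic programs with rational data are solvable in polynomial time~\cite{KTK80}, so the DKSG problem is too. Daitch et al.~\cite{DKS09} proved that some optimal graph has at most $(d+1)N$ edges, and that some optimal graph is planar when $d=2$. Cheng and Wong~\cite{CW22} exploit this sparsity by calling a solver repeatedly on a small set of free variables. They report large speedups, and they prove a convergence rate under an assumption on the step lengths.

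\paragraph{Lower bounds for particular methods}
De Loera, Haddock, and Rademacher~\cite{DHR20} gave an exponential example for one insertion rule of Wolfe's minimum-norm-point method. Disser and Mosis~\cite{DM26} did so for Wolfe's original rule and for the Lawson--Hanson active set method. These results concern specific algorithms on general inputs. They leave open the possibility of a much better algorithm for a geometric special case.

\paragraph{Special cases that capture linear programming}
Linear programming is P-complete~\cite{DLR79,GHR95}. Itai~\cite{I78} showed that it is polynomially equivalent to two-commodity flow, by way of networks in which prescribed pairs of arcs must carry equal flow. Ding, Kyng, and Zhang~\cite{DKZ22} made this reduction nearly linear in size and stable under errors. De Loera and Onn~\cite{DO06} represented every rational polytope as a three-way transportation polytope. Kyng and Zhang~\cite{KZ17} proved that linear systems from two-dimensional trusses are as hard as general linear systems.

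In these reductions, one is free to choose a graph, capacities, or right-hand sides. The DKSG problem offers none of these choices. Every pair of points is a possible edge, and every point has the same degree requirement. We are not aware of an earlier hardness result for it.

\paragraph{Our contributions}
Let $Q = \{\mat{x} \in [-1,1]^n : \mat{Mx} = \mat{b}\}$, where $\mat{M}$ is an $n \times n$ matrix and all entries are $L$-bit integers. We construct $N = O(n^2L^2)$ points in the plane, at most two at each location, and a number $f_0$. All coordinates are rationals with $O(\log N)$ bits. The DKSG optimum is at least $f_0$, and an affine map sends the feasible graphs of value $f_0$ onto $Q$. A graph whose value is close to $f_0$ is sent to an approximate solution (Theorem~\ref{thm:main}). When $L$ is polylogarithmic, the number of points is nearly linear in the number of entries of $\mat{M}$.

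We draw two consequences. Both hold for point sets with no three points collinear, and both extend to every $d \geq 2$ by embedding the plane in $\real^d$.

First, deciding whether the DKSG optimum is at most a given number is P-complete (Theorem~\ref{thm:P}). So it cannot be decided in polylogarithmic time with polynomially many processors unless $\mathrm{P} = \mathrm{NC}$.

Second, suppose that planar DKSG can be solved to high accuracy in $N^\alpha$ time. Then every NNQ problem with $n$ variables, $n$ rows, and an optimal solution in the unit cube can be solved to high accuracy in $n^{2\alpha}$ time (Theorem~\ref{thm:NNQ}). We omit factors polynomial in the number of bits. In particular, a nearly linear running time, like that for the Delaunay triangulation, would give nearly quadratic time for bounded dense linear programs. The known bounds for those are governed by matrix multiplication~\cite{CLS21,TMM26}.

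The proof reads the weights as tensions in a web of strings. Eight distant points stretch a square grid just enough to give every grid point degree~1. A point placed slightly off the center of a grid cell lets the web move degree from some corners of the cell to others without changing any force. Degree then behaves like a commodity in a planar network with equal-flow constraints, as in Itai's reduction, and we show that such networks can evaluate linear equations. The main work is to prove that no other use of the $\Theta(N^2)$ possible edges does as well.

Several ingredients are borrowed. The weights inside a cell come from Maxwell's correspondence between stresses and polyhedral liftings~\cite{M1864}. The test field in Lemma~\ref{lem:sound} is an expansive motion in the sense of~\cite{RSS03}. Swapping two values by additions is the usual planar crossover~\cite{M81}. The passage from quadratic to linear objectives follows the idea of Ben-Tal and Nemirovski~\cite{BN01}, in the sawtooth form of~\cite{Y17,BHH22}.

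\section{Reduction}
\label{sec:red}

The reduction has two stages. We turn the equations into a \emph{flow diagram}, and we turn the diagram into a point set. This section defines the diagrams and specifies the point set.

\paragraph{Notation}
Matrices and vectors are written in typewriter font, and $\mat{e}_1,\mat{e}_2$ are the standard basis vectors of $\real^2$. A \emph{weighting} $\mat{w}$ assigns a real number, possibly negative, to every unordered pair of points. Its \emph{force} and \emph{degree} at $\mat{p}$ are
\[
\mat{F}_{\mat{p}}(\mat{w}) = \sum_{\mat{q}} (\mat{w})_{\mat{pq}}(\mat{p}-\mat{q}),
\qquad
\deg_{\mat{p}}(\mat{w}) = \sum_{\mat{q}} (\mat{w})_{\mat{pq}}.
\]
Both are linear in $\mat{w}$, and $f(\mat{w}) = \sum_{\mat{p}} \norm{\mat{F}_{\mat{p}}(\mat{w})}^2$. For any choice of vectors $\mat{v}_{\mat{p}}$, we have
\begin{equation}
\sum_{\mat{p}} \langle \mat{v}_{\mat{p}}, \mat{F}_{\mat{p}}(\mat{w}) \rangle
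= \sum_{\mat{pq}} (\mat{w})_{\mat{pq}} \langle \mat{v}_{\mat{p}} - \mat{v}_{\mat{q}}, \mat{p}-\mat{q} \rangle,
\label{eq:work}
\end{equation}
where the second sum is over unordered pairs. All constants hidden by $O(\cdot)$ are absolute.

\paragraph{Flow diagrams}
Let $D$ be a multiple of 4 that exceeds a sufficiently large constant. A \emph{node} is a pair $(i,j)$ of integers in $[-D,D]$; it lies in column $i$ and row $j$. A \emph{cell} is a unit square whose corners are nodes. An \emph{arc} is a diagonal of a cell, directed upward. The \emph{color} of $(i,j)$ is the parity of $i+j$, so the two ends of an arc have the same color.

A \emph{layer} extends from a row $4r$ to the row $4r+4$. A \emph{slot} consists of four columns $4s,\ldots,4s+3$. We only use slots that lie strictly between the columns $-D$ and $D$. In a row divisible by 4, each slot is either empty or holds one \emph{strand}. A strand of color $c \in \{0,1\}$ sits in column $4s+c$.

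Strands pass through a layer by \emph{tiles}. Each strand belongs to exactly one tile of the layer, and different tiles occupy different slots. A rest occupies one slot, and the other tiles occupy two adjacent slots. In coordinates relative to their lower left corner, the tiles consist of the following paths of arcs; see Figure~\ref{fg:tiles}.
\begin{itemize}
\item \emph{Rest}: the zigzag $(c,0),(c+1,1),(c,2),(c+1,3),(c,4)$.
\item \emph{Shift}: the straight path from $(c,0)$ to $(c+4,4)$, or from $(c+4,0)$ to $(c,4)$.
\item \emph{Exchange}: two shifts of different colors in opposite directions. They share no node, and they cross in one cell.
\item \emph{Merge}: the straight paths from $(c,0)$ and $(c+4,0)$ to $(c+2,2)$, and from there to $(c,4)$.
\item \emph{Split}: the straight paths from $(c,0)$ to $(c+2,2)$, and from there to $(c,4)$ and $(c+4,4)$.
\end{itemize}

\begin{figure}
\centering
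\begin{tikzpicture}[scale=0.36]
\begin{scope}
\draw[gray!40] (0,0) grid (3,4);
\draw[very thick] (0,0)--(1,1)--(0,2)--(1,3)--(0,4);
\node at (1.5,-1) {rest};
\end{scope}
\begin{scope}[shift={(5,0)}]
\draw[gray!40] (0,0) grid (7,4);
\draw[very thick] (0,0)--(4,4);
\node at (3.5,-1) {shift};
\end{scope}
\begin{scope}[shift={(14,0)}]
\fill[gray!30] (2,2) rectangle (3,3);
\draw[gray!40] (0,0) grid (7,4);
\draw[very thick] (0,0)--(4,4);
\draw[very thick,dashed] (5,0)--(1,4);
\node at (3.5,-1) {exchange};
\end{scope}
\begin{scope}[shift={(23,0)}]
\draw[gray!40] (0,0) grid (7,4);
\draw[very thick] (0,0)--(2,2) (4,0)--(0,4);
\node at (3.5,-1) {merge};
\end{scope}
\begin{scope}[shift={(32,0)}]
\draw[gray!40] (0,0) grid (7,4);
\draw[very thick] (0,0)--(4,4) (2,2)--(0,4);
\node at (3.5,-1) {split};
\end{scope}
\end{tikzpicture}
\caption{The five tiles. Solid paths have color 0, the dashed path has color 1, and the shaded cell is a crossing.}
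\label{fg:tiles}
\end{figure}

\begin{definition}
A \emph{diagram} is a stack of layers of tiles from row $-D$ to row $D$, together with a \emph{supply} $s_i \in \{0,1,2\}$ for every column $i$. A layer is \emph{quiet} if all of its tiles are rests. We require that the first layer, the last layer, and at least one of any two consecutive layers are quiet. We also require $s_i = 0$ unless both $(i,-D)$ and $(i,D)$ hold strands.
\end{definition}

A node is \emph{busy} if it is an end of an arc, and \emph{idle} otherwise. A cell is \emph{active} if it contains an arc, and it is a \emph{crossing} if it contains two. Two busy nodes are horizontally or vertically adjacent only if they are corners of the same crossing.

\begin{definition}
Assign a number $\phi_C \geq 0$ to every active cell $C$, and let each arc in $C$ carry the amount $\phi_C$. The \emph{defect} of a node is its inflow minus its outflow, where $s_i$ counts as inflow at $(i,-D)$ and as outflow at $(i,D)$. We call $\phi$ an \emph{$\varepsilon$-flow} if the absolute values of the defects sum to at most $\varepsilon$. A \emph{flow} is a $0$-flow.
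\end{definition}

Note that the two strands in an exchange are forced to carry equal amounts.

\paragraph{Specification of the points}
Fix a diagram and set $K = D^9$. We place points at four kinds of \emph{sites}, and we add four anchors.

\emph{Grid sites.} The node $(i,j)$ gives the site $\mat{p} = (2i,2j)$. We carry the terms busy, idle, and cell over to these sites. The \emph{potential} of $\mat{p}$ is
\[
u_{\mat{p}} = 2(K-j)^2/K^2.
\]
All other sites have potential zero. A \emph{grid edge} joins two grid sites at distance 2.

\emph{Hubs.} Let $C$ be an active cell between the rows $j$ and $j+1$, and let $q = (K-j)/(K-j-1)$. The hub of $C$ is its center translated by the following vector $(x,y)$.
\begin{itemize}
\item If $C$ has one arc, with direction $(\sigma,1)$ for $\sigma = \pm 1$, then $y = (q-1)/(q+1)$ and $x = \sigma y$.
\item If $C$ is a crossing, then $y = (q^2-1)/(q^2+1)$ and $x = 0$.
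\end{itemize}
A \emph{spoke} joins a hub to a corner of its cell.

\emph{Poles.} For each $\mat{e} \in \{\pm\mat{e}_1,\pm\mat{e}_2\}$, there is a pole at $K\mat{e}$.

\emph{Guides.} Define
\[
\omega = \frac{1}{2(K-2D)}, \qquad \kappa_l = \frac{\omega}{2}\bigl(l(l+1) - D(D+1)\bigr).
\]
Consider the side of the grid with outward normal $\mat{e}$. Let $\mat{p}$ be the grid site on this side whose coordinate along the side is $2l$. Set
\[
\zeta = \tfrac14 - \kappa_l - \kappa_{l-1} + \iota,
\]
where $\iota = s_l/(K^2u_{\mat{p}})$ on the bottom side, $\iota = -s_l/(K^2u_{\mat{p}})$ on the top side, and $\iota = 0$ on the other two sides. There is a guide at
\[
\mat{p} + (\omega/\zeta)(K\mat{e} - \mat{p}).
\]
A \emph{stub} joins this guide to $\mat{p}$, and a \emph{ray} joins it to $K\mat{e}$. A corner of the grid has two guides.

\emph{Anchors.} Let $T = D + \frac12$. The anchors are the four points $(K+T)(\pm1,\pm1)$. They do not count as sites.

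The DKSG instance consists of the anchors, one point at every grid site and pole, and two points at every hub and guide. Two points at the same site are \emph{twins}. There are $N = \Theta(D^2)$ points, and their coordinates are rationals with $O(\log N)$ bits. The target value is
\[
f_0 = 8\gamma^2, \qquad \text{where } \gamma = K/2 + T.
\]

Grid edges, spokes, stubs, and rays are called \emph{designed edges}. Every other pair of sites is \emph{stray}. Each site $\mat{p}$ other than a pole has an integral \emph{nominal position} $\bar{\mat{p}}$. It is $\mat{p}$ itself for a grid site, the center of the cell for a hub, and the grid site translated by $2\mat{e}$ for a guide. Since $\kappa_l = O(D^2/K)$, we have
\begin{equation}
\norm{\mat{p} - \bar{\mat{p}}} = O(D^2/K), \qquad \text{and} \qquad u_{\mat{p}} = 2 + O(D/K) \text{ at grid sites}.
\label{eq:near}
\end{equation}

\section{Analysis for flow diagrams}
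\label{sec:flow}

In this section, we build a diagram whose flows describe $Q$. We first implement three instructions on a row of registers, and then use them to do arithmetic.

A \emph{register} consists of four consecutive slots. Between instructions, its first two slots hold two strands of the same color, and the other two are empty. Registers are numbered from left to right, and their colors alternate. The two supplies of a register sum to 2. We never merge strands that come from different registers, so in an $\varepsilon$-flow the strands of a register carry a total within $\varepsilon$ of 2. If the left strand of register $i$ carries $1+y_i$, the \emph{value} of the register is $x_i = (-1)^i y_i$. In a flow, the right strand carries $1-y_i$, and $x_i \in [-1,1]$.

\begin{lemma}
\label{lem:instr}
Each of the following instructions can be realized by $O(1)$ layers within the slots of the registers that it mentions.
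\begin{enumerate}[{\em (i)}]
\item $\mathtt{Forget}(i)$ gives register $i$ an arbitrary new value in $[-1,1]$.
\item $\mathtt{Equal}(i)$ requires $x_i = x_{i+1}$.
\item $\mathtt{Third}(i)$ requires $3x_i = x_{i-1} + x_{i+1}$.
\end{enumerate}
In an $\varepsilon$-flow, the last two instructions enforce their equations and preserve all values, up to an error of $O(\varepsilon)$. Conversely, values in $[-1,1]$ that satisfy the equation can be carried through the tiles with no defect, provided in the case of $\mathtt{Third}(i)$ that
\begin{equation}
|x_{i-1}| \leq \tfrac13 \quad \text{and} \quad |x_{i-1}| + |x_{i+1}| \leq 1.
\label{eq:side}
\end{equation}
\end{lemma}
\begin{proof}
We use shifts, without further mention, to bring neighboring strands together, to make room for a split, and to return strands to their home slots. We insert a quiet layer after every layer.

For $\mathtt{Forget}(i)$, merge the two strands and split them again. For $\mathtt{Equal}(i)$, exchange the right strand of register $i$ with the left strand of register $i+1$, and exchange them back. This requires exactly that $1-y_i = 1+y_{i+1}$, that is, $x_i = x_{i+1}$.

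For $\mathtt{Third}(i)$, we use a \emph{ratio exchange} of two neighboring strands of different colors. Split one of them into three parts and the other into two. Move the two groups past each other by six exchanges, and merge each group again. All five parts must be equal. So the two strands trade places, keep their amounts, and must be in the ratio $3:2$.

We name strands by their amounts. Let $\alpha = 1-y_{i-1}$ be the right strand of register $i-1$, and let $\beta = 1+y_{i+1}$ be the left strand of register $i+1$. Split the left strand of register $i$ into $a,b$ and its right strand into $b',a'$. The order is now $\alpha,a,b,b',a',\beta$. Proceed as follows.
\begin{enumerate}[1.]
\item Apply a ratio exchange to $a'$ and $\beta$ twice, requiring $a' = 2\beta/3$.
\item Apply a ratio exchange to $\alpha$ and $a$, requiring $a = 2\alpha/3$.
\item Split $\alpha$ in two. Exchange its right part with $b$ and then with $b'$. Bring this part back by two more exchanges, and merge the two parts of $\alpha$.
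\item Undo step 2 by another ratio exchange. Merge $a$ with $b$, and $b'$ with $a'$.
\end{enumerate}
At most 11 strands are present in the 12 slots at any time, and all amounts are restored at the end. Step 3 requires $b = b' \leq \alpha$. Therefore,
\[
2y_i = (a+b) - (b'+a') = \tfrac23(\alpha-\beta) = -\tfrac23(y_{i-1}+y_{i+1}),
\]
which is the equation in (iii). Each of these derivations uses $O(1)$ linear relations, and each relation holds up to $O(\varepsilon)$ in an $\varepsilon$-flow.

Conversely, suppose that the equation holds. Take $a = 2\alpha/3$, $a' = 2\beta/3$, and $b = b' = 1 - (\alpha+\beta)/3$. We need $0 \leq b \leq \alpha$, which means $\alpha+\beta \leq 3$ and $4\alpha+\beta \geq 3$. Both follow from \eqref{eq:side}.
\end{proof}

A \emph{variable} is a block of nine registers. Its value is that of the middle register, and the other eight registers are scratch space.

\begin{lemma}
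\label{lem:ops}
Let $X$ and $Y$ be adjacent variables, in either order. Each of the following operations can be realized by $O(1)$ instructions within the blocks involved: require $X=0$; replace $X$ by $X/3$; replace $Y$ by $Y+X$ or $Y-X$; swap $X$ and $Y$. In an $\varepsilon$-flow, each operation is correct up to $O(\varepsilon)$. Conversely, each can be carried out with no defect: the test if $X=0$, the division if $|X| \leq 1$, and the others if $|X|+|Y| \leq \frac13$.
\end{lemma}
\begin{proof}
To \emph{assign} a register, we forget it and then apply an instruction that determines its new value. In particular, we can copy a value to a neighboring register using $\mathtt{Equal}$. To test that register $i$ is zero, copy it to both neighbors and apply $\mathtt{Third}(i)$, which then reads $3x_i = 2x_i$. If we forget register $i$ just before this test, we set three consecutive registers to zero.

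Number the registers of a block from $-4$ to $4$, and first set the registers $-3,-2,-1$ to zero. Each of the following assignments is followed by copying the result to register 0.
\begin{itemize}
\item To divide by 3, assign $x_{-1} = (x_{-2}+x_0)/3$ using $\mathtt{Third}(-1)$. Condition \eqref{eq:side} holds if $|x_0| \leq 1$.
\item To triple, assign $x_1 = 3x_0 - x_{-1}$ using $\mathtt{Third}(0)$. Condition \eqref{eq:side} holds if $|x_0| \leq \frac13$.
\item To negate, assign $x_{-2} = 3x_{-1} - x_0$ using $\mathtt{Third}(-1)$. Condition \eqref{eq:side} holds if $|x_0| \leq \frac13$.
\end{itemize}
To add $X$ to $Y$, copy $X$ along the scratch registers until it is two places from the middle register of $Y$. Assign $(X+Y)/3$ to the register in between, copy it onto $Y$, and triple. To subtract, negate $X$ before and after adding. A swap is the sequence
\[
(X,Y) \to (X,X+Y) \to (-X,X+Y) \to (Y,X+Y) \to (Y,-X-Y) \to (Y,-X) \to (Y,X).
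\]
All operands have magnitude at most $|X|+|Y| \leq \frac13$, so \eqref{eq:side} holds throughout.
\end{proof}

We say that $\mat{x}$ is an \emph{$\eta$-solution} if $\norm{\mat{x}}_\infty \leq 1+\eta$ and $\norm{\mat{Mx}-\mat{b}}_\infty \leq \eta$. The $0$-solutions are the points of $Q$.

\begin{lemma}
\label{lem:program}
Let the entries of $\mat{M} \in \mathbb{Z}^{n\times n}$ and $\mat{b} \in \mathbb{Z}^n$ have magnitude at most $2^L$, where $L \geq 1$ is an integer. There is a diagram with $D = O(nL)$ and a map $\phi \mapsto \mat{x}(\phi) \in \real^n$, each coordinate of which has the form $\pm(\phi_C - 1)$, with the following properties.
\begin{enumerate}[{\em (i)}]
\item Every point of $Q$ equals $\mat{x}(\phi)$ for some flow $\phi$.
\item If $\phi$ is an $\varepsilon$-flow, then $\mat{x}(\phi)$ is an $O(3^Ln^3L^2\varepsilon)$-solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the variables $X_1,\ldots,X_{n+1},Y_1,\ldots,Y_n$ in this order. Choose the supplies so that $X_{n+1}$ starts at 1 and all other registers start at 0. Write $[\,\mat{M} \;\; {-\mat{b}}\,] = \sum_{l=0}^{L} 3^l\mat{M}_l$ in balanced ternary, so the entries of $\mat{M}_l$ lie in $\{-1,0,1\}$. Let $g$ be the least integer with $3^g \geq 12(n+1)$. The diagram runs the following program.
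\begin{enumerate}[1.]
\item Forget the values of $X_1,\ldots,X_n$. Their new values define $\mat{x} = \mat{x}(\phi)$.
\item Divide each of $X_1,\ldots,X_{n+1}$ by 3, a total of $g$ times.
\item For $l = 0,\ldots,L$, do the following. Move the group of $Y$'s to the other side of the group of $X$'s by $O(n)$ rounds of simultaneous adjacent swaps, in which each $Y_k$ meets each $X_j$ once. Just before they swap, add $(\mat{M}_l)_{k,j}X_j$ to $Y_k$. After the groups have passed each other, divide every $Y_k$ by 3.
\item Require every $Y_k$ to be zero. Then forget all registers, so that the amounts in the last row can match the supplies.
\end{enumerate}
The program needs $O(n)$ slots and $O(nL)$ layers. We pad it to a square with empty slots and quiet layers.

Without errors, step 3 ends with $Y_k = 3^{-(g+L+1)}(\mat{Mx}-\mat{b})_k$. If $\mat{x} \in [-1,1]^n$, then $|X_j| \leq 1/(12(n+1))$ after step 2. Each pass adds at most $\frac1{12}$ to $|Y_k|$ and then divides by 3, so $|Y_k| \leq \frac18$ throughout. The conditions of Lemma~\ref{lem:ops} are met, which proves (i).

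In an $\varepsilon$-flow, $\norm{\mat{x}}_\infty \leq 1+\varepsilon$. Each of the $O(nL)$ rounds introduces an error of $O(\varepsilon)$ in each variable. The $X_j$ are only divided and moved, so their errors are $O(nL\varepsilon)$. Each $Y_k$ receives $O(nL)$ additions, so its error is $O(n^2L^2\varepsilon)$. Step 4 forces $Y_k = O(\varepsilon)$. Multiplying by $3^{g+L+1} = O(3^Ln)$ proves (ii).
\end{proof}

\section{Analysis for DKSG}
\label{sec:dksg}

Fix a diagram and its point set. We show that flows give feasible graphs of value $f_0$, and that feasible graphs of value close to $f_0$ give approximate flows.

\subsection{From flows to graphs}

We begin with a weighting of the sites that stretches the grid.

\begin{lemma}
\label{lem:base}
There is a non-negative weighting $\mat{w}_0$ of the grid edges, stubs, and rays with the following properties.
\begin{enumerate}[{\em (i)}]
\item Grid edges and stubs have weight $\frac14 + O(D^2/K)$, and rays have weight $O(1/K)$.
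\item The force is $T\mat{e}$ at the pole $K\mat{e}$ and zero at every other site.
\item At a grid site $\mat{p}$ in column $i$, the quantity $K^2u_{\mat{p}}(\deg_{\mat{p}}(\mat{w}_0) - 1)$ is $s_i$ in the bottom row, $-s_i$ in the top row, and zero in the other rows.
\end{enumerate}
\end{lemma}
\begin{proof}
A grid edge that runs along a side of the grid, from coordinate $2l$ to $2l+2$, gets the weight $\frac14+\kappa_l$. Every other grid edge gets $\frac14$. A stub gets the number $\zeta$ used to define its guide, and the ray at that guide gets $\omega/(1-\omega/\zeta)$. This gives (i). Since $\kappa_D = \kappa_{-D-1} = 0$, the terms $\kappa_l$ cancel in the degree of every grid site, including the corners. This gives (iii).

Let $\mat{p}$ be on the side with normal $\mat{e}$. Its stub contributes the force $-\omega(K\mat{e}-\mat{p})$ at $\mat{p}$. The stub and the ray cancel at the guide, and the ray contributes $\omega(K\mat{e}-\mat{p})$ at the pole. Summing over the $2D+1$ sites of the side gives $T\mat{e}$ at the pole.

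At an interior grid site, the force is zero by symmetry. Consider $\mat{p} = (2D,2l)$ with $|l| < D$; the other sides are symmetric. The stub contributes $(-\frac12,2l\omega)$, and the horizontal grid edge contributes $(\frac12,0)$. The two vertical edges contribute $(0,-2(\kappa_l-\kappa_{l-1})) = (0,-2l\omega)$. The sum is zero. At the corner $(2D,2D)$, the two stubs contribute $(2D\omega-\frac12)(1,1)$, and the two grid edges contribute $(\frac12+2\kappa_{D-1})(1,1)$. The sum is zero because $\kappa_{D-1} = -D\omega$.
\end{proof}

Next, we show that a hub moves degree along the arcs of its cell. The transfer is lossless when degree is measured in units of the potential.

\begin{lemma}
\label{lem:wheel}
For every active cell $C$, there is a weighting $\mat{w}_C$ of its four spokes and four sides with the following properties.
\begin{enumerate}[{\em (i)}]
\item All eight weights have magnitude $\Theta(1/K)$, and those of the spokes are positive.
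\item The force is zero at every site.
\item At a corner $\mat{p}$, the quantity $K^2u_{\mat{p}}\deg_{\mat{p}}(\mat{w}_C)$ is $1$ if $\mat{p}$ is the head of an arc in $C$, $-1$ if it is the tail of one, and zero otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Put the origin at the center of $C$. The corners are $(\sigma,\tau)$ with $\sigma,\tau \in \{-1,1\}$, and the hub is $(x,y)$. Write $a_\sigma = 1-\sigma x$ and $b_\tau = 1-\tau y$. Give the spoke at $(\sigma,\tau)$ the weight $1/(a_\sigma b_\tau)$. Give the vertical side with first coordinate $\sigma$ the weight $-1/(2a_\sigma)$, and the horizontal side with second coordinate $\tau$ the weight $-1/(2b_\tau)$.

At the corner $(\sigma,\tau)$, the spoke contributes the force $(\sigma/b_\tau,\tau/a_\sigma)$, and the two sides contribute its negative. The four spoke forces sum to zero, so the force at the hub vanishes as well. The degree at $(\sigma,\tau)$ is
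\[
\frac{1}{a_\sigma b_\tau} - \frac{1}{2a_\sigma} - \frac{1}{2b_\tau} = \frac{\sigma x + \tau y}{2a_\sigma b_\tau}.
\]
If $C$ has one arc, this is $y/(1-y)^2$ at the head, $-y/(1+y)^2$ at the tail, and zero at the other two corners. If $C$ is a crossing, it is $y/(2(1-y))$ at both heads and $-y/(2(1+y))$ at both tails. In either case, our choice of $y$ makes the degree at a head $q^2$ times as large in magnitude as the degree at a tail. The potential at a tail is $q^2$ times that at a head. So $u_{\mat{p}}|\deg_{\mat{p}}|$ has the same value $\chi = \Theta(1/K)$ at all heads and tails. Dividing all weights by $K^2\chi$ gives $\mat{w}_C$.
\end{proof}

Lemmas~\ref{lem:base} and~\ref{lem:wheel} imply that, for any numbers $\phi_C \geq 0$ and any grid site $\mat{p}$,
\begin{equation}
K^2u_{\mat{p}}\Bigl(\deg_{\mat{p}}\Bigl(\mat{w}_0 + \sum_C \phi_C\mat{w}_C\Bigr) - 1\Bigr) = \text{the defect of $\phi$ at $\mat{p}$}.
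\label{eq:defect}
\end{equation}

In every active cell $C$, we \emph{mark} one spoke. If $C$ has only one arc, we choose a spoke at a corner that is not an end of that arc. Given a feasible $\mat{w}$, let $\mat{z}$ be its \emph{contraction}: the weighting of pairs of distinct sites obtained by deleting the anchors and adding up the weights over twins. Define $\phi_C(\mat{w})$ to be the weight of the marked spoke in $\mat{z}$ divided by its weight in $\mat{w}_C$. This number is non-negative and linear in $\mat{w}$.

\begin{lemma}
\label{lem:complete}
For every flow $\phi$, there is a feasible $\mat{w}$ with all weights at most 1 such that $f(\mat{w}) = f_0$ and $\phi(\mat{w}) = \phi$.
\end{lemma}
\begin{proof}
No arc carries more than the total supply, which is $O(D)$. So $\mat{w}_0 + \sum_C \phi_C\mat{w}_C$ has all weights in $[0,1]$. By \eqref{eq:defect}, it has degree 1 at every grid site. Use one twin at each hub and guide for these edges, and join every pair of twins by an edge of weight 1, which exerts no force. Join each anchor $(K+T)(\sigma,\tau)$ to the poles $(\sigma K,0)$ and $(0,\tau K)$ by edges of weight $\frac12$. Now every degree is at least 1.

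The two anchor edges at the pole $K\mat{e}$ contribute the force $-T\mat{e}$, so the force vanishes at all sites. The force at an anchor is $\gamma(\sigma,\tau)$. Hence $f(\mat{w}) = 8\gamma^2$. Spokes have weight zero in $\mat{w}_0$, so $\phi(\mat{w}) = \phi$.
\end{proof}

\subsection{From graphs to flows}

We first show that the anchors account for all of $f_0$, and that they fix the load on the poles.

\begin{lemma}
\label{lem:anchor}
Every feasible $\mat{w}$ has $f(\mat{w}) \geq f_0$. If $f(\mat{w}) \leq f_0 + \varepsilon^2$ for some $\varepsilon \in [0,1]$, then its contraction $\mat{z}$ satisfies $\norm{\mat{F}_{\mat{p}}(\mat{z}) - \mat{F}_{\mat{p}}(\mat{w}_0)} = O(K\varepsilon)$ at every site, and $\deg_{\mat{p}}(\mat{z}) \geq 1-\varepsilon$ at every grid site.
\end{lemma}
\begin{proof}
Let $\mat{v}_{\mat{p}} = \gamma(\sigma,\tau)$ at the anchor $\mat{p} = (K+T)(\sigma,\tau)$, and let $\mat{v}_{\mat{p}}$ be zero at all other points. For a pair $\mat{pq}$ that contains $k \in \{1,2\}$ anchors, define $c_{\mat{pq}}$ by
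\[
\langle \mat{v}_{\mat{p}}-\mat{v}_{\mat{q}},\mat{p}-\mat{q}\rangle = 2k\gamma^2 + \gamma c_{\mat{pq}}.
\]
If $\mat{p}$ is the anchor above and $\mat{q}$ is not an anchor, then $c_{\mat{pq}} = K - \langle(\sigma,\tau),\mat{q}\rangle$. If both are anchors, then $c_{\mat{pq}} \geq 2K$. So $c_{\mat{pq}} = 0$ for the eight anchor edges used in Lemma~\ref{lem:complete}, and $c_{\mat{pq}} \geq 1$ for all other pairs that contain an anchor.

We have $\sum_{\mat{p}}\norm{\mat{v}_{\mat{p}}}^2 = f_0$. Expanding the squares and applying \eqref{eq:work} gives
\[
f(\mat{w}) - f_0 = \sum_{\mat{p}} \norm{\mat{F}_{\mat{p}}(\mat{w}) - \mat{v}_{\mat{p}}}^2
+ 4\gamma^2\sum_{\text{anchors }\mat{p}} (\deg_{\mat{p}}(\mat{w}) - 1)
+ 2\gamma\sum_{\mat{pq}} c_{\mat{pq}}(\mat{w})_{\mat{pq}},
\]
where the last sum is over the pairs that contain an anchor. Every term is non-negative, which proves the first claim.

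Suppose that the left side is at most $\varepsilon^2$. Then every force is within $\varepsilon$ of $\mat{v}_{\mat{p}}$. The anchor edges other than the eight have total weight at most $\varepsilon$. This gives the degree bound, and it shows that these edges exert forces of $O(K\varepsilon)$.

Let $\alpha$ and $\beta$ be the weights from $(K+T)(1,1)$ to $K\mat{e}_1$ and $K\mat{e}_2$. Then
\[
\alpha\,(T,K+T) + \beta\,(K+T,T) = \gamma(1,1) + O(K\varepsilon).
\]
The matrix of this system has smallest singular value $K$, so $\alpha,\beta = \frac12 + O(\varepsilon)$. The same holds at the other anchors. The anchors therefore contribute $-T\mat{e} + O(K\varepsilon)$ at the pole $K\mat{e}$, and $O(K\varepsilon)$ at every other site. Deleting them and summing over twins gives the force bound.
\end{proof}

The next lemma says that the designed edges have no freedom left once the marked spokes are fixed. It concerns only the nominal positions. For a designed edge $\mat{pq}$ where $\mat{p}$ is not a pole, let $\mat{d}_{\mat{pq}} = -\mat{e}$ if $\mat{q}$ is the pole $K\mat{e}$, and let $\mat{d}_{\mat{pq}} = \bar{\mat{p}}-\bar{\mat{q}}$ otherwise.

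\begin{lemma}
\label{lem:rigid}
Let $\mat{y}$ be a weighting of the designed edges that is zero on the marked spokes. Suppose that, for some $E \geq 0$,
\begin{enumerate}[{\em (a)}]
\item $\bigl\|\sum_{\mat{q}} (\mat{y})_{\mat{pq}}\mat{d}_{\mat{pq}}\bigr\| \leq E$ at every site $\mat{p}$ that is not a pole, and
\item $|\deg_{\mat{p}}(\mat{y})| \leq E$ at every idle grid site and at every pole.
\end{enumerate}
Then every weight in $\mat{y}$ is $O(D^2E)$.
\end{lemma}
\begin{proof}
Write $a \approx b$ if $|a-b| = O(E)$. By (a), opposite spokes of a hub have weights that agree up to $O(E)$. So both spokes on the diagonal of the marked spoke are $\approx 0$. Every other diagonal of an active cell is an arc, and we call the nearly common weight of its two spokes the weight of the arc. Also by (a), the weight of a ray is $\approx$ twice the weight of its stub.

Let $\mat{p}$ be an idle grid site. All spokes at $\mat{p}$ are $\approx 0$. The other edges at $\mat{p}$ are two horizontal and two vertical ones, counting stubs. By (a) and (b), there is a number $t(\mat{p})$ such that both horizontal edges are $\approx t(\mat{p})$ and both vertical edges are $\approx -t(\mat{p})$. It follows that $t(\mat{p}) \approx t(\mat{q})$ for adjacent idle sites. We claim that $t(\mat{p}) = O(D^2E)$ at every idle site.

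Consider a rest. Let $t_L$ and $t_R$ be the values of $t$ on its left and right. They are well defined up to $O(E)$ within the tile, because the two columns that border the zigzag's slot, with indices $-1$ and $3$, are idle there. Let $a_1,a_2,a_3$ be the weights of the first three arcs. At $(c+1,1)$, the two vertical edges lead to idle sites on the right of the zigzag, so they cancel in (a). At $(c,2)$, they lead to idle sites on the left, so they cancel too. Condition (a) at these two nodes gives
\[
a_1 \approx a_2, \quad 2(t_R-t_L) \approx a_1+a_2, \qquad a_2 \approx a_3, \quad 2(t_R-t_L) \approx -(a_2+a_3).
\]
Hence $t_L \approx t_R$.

Call a column a \emph{lane} if its index is 3 modulo 4. Every idle node is joined by a path of idle nodes to a lane in a quiet layer. Indeed, if the node lies horizontally between two branches of an exchange, merge, or split, we move vertically away from their meeting point to the boundary of the layer, and then horizontally to the middle lane of the tile. Otherwise, we move horizontally to a lane that borders the tile or the empty slot, and follow that lane. Within a quiet layer, consecutive lanes are separated by a rest or an empty slot, so their values of $t$ agree up to $O(E)$. The last lane is adjacent to column $D$, which is entirely idle. Thus any two idle sites are linked by a chain of $O(D^2)$ relations $\approx$, and all values of $t$ agree up to $O(D^2E)$.

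By (b), the $2D+1$ rays at the pole $K\mat{e}_1$ have a sum $\approx 0$. Each of them is $\approx 2t(\mat{p})$ for a site $\mat{p}$ in column $D$. This proves the claim.

Call a weight \emph{small} if it is $O(D^2E)$. All edges at idle sites are small. Consider a busy node that is neither a corner of a crossing nor in the row $-D$ or $D$. Its four grid neighbors are idle. By (a), opposite arcs at this node differ by a small amount, where a missing arc counts as zero.

Now take a maximal straight path of arcs. It has at most six arcs and passes through at most one crossing, because it turns within one step of entering a quiet layer. If it passes through a crossing, both of its ends are nodes of the kind just considered. If it does not, at least one end is. Working inward from these ends, we see that every arc outside the crossings is small.

In a crossing, consider the two corners on the diagonal of the marked spoke. At each of them, all edges other than two perpendicular sides of the cell are already known to be small. By (a), those sides are small. This covers all four sides, and then the remaining two spokes are small by (a) at the other corners. Finally, (a) shows that the stubs at busy sites are small, and so are all rays.
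\end{proof}

We now rule out the stray pairs. The idea is that any departure from the weightings in \eqref{eq:defect} wastes degree, by Lemma~\ref{lem:rigid}. The displacement of the sites from their nominal positions is too small to make up for the waste.

\begin{lemma}
\label{lem:sound}
If $\mat{w}$ is feasible and $f(\mat{w}) \leq f_0+\varepsilon^2$ for some $\varepsilon \in [0,1]$, then $\phi(\mat{w})$ is an $O(K^5\varepsilon)$-flow.
\end{lemma}
\begin{proof}
Let $\mat{z}$ be the contraction of $\mat{w}$, let $\phi = \phi(\mat{w})$, and define
\[
\mat{h} = \mat{z} - \mat{w}_0 - \sum_C \phi_C\mat{w}_C.
\]
The weighting $\mat{h}$ is zero on the marked spokes and non-negative on the stray pairs. By Lemmas~\ref{lem:wheel} and~\ref{lem:anchor}, its force is $O(K\varepsilon)$ at every site. Let $\ell_{\mat{pq}} = K$ if $\mat{p}$ or $\mat{q}$ is a pole, and $\ell_{\mat{pq}} = 1$ otherwise. Put $(\mat{y})_{\mat{pq}} = \ell_{\mat{pq}}(\mat{h})_{\mat{pq}}$. For a grid site $\mat{p}$, let $m_{\mat{p}} = \deg_{\mat{p}}(\mat{z}) - 1 + \varepsilon \geq 0$. We will bound
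\[
\Delta = \sum_{\text{designed } \mat{pq}} |(\mat{y})_{\mat{pq}}|
\qquad \text{and} \qquad
\xi = \sum_{\text{stray } \mat{pq}} (\mat{y})_{\mat{pq}} + \sum_{\text{grid } \mat{p}} m_{\mat{p}}
\]
in terms of each other.

Let $\mat{v}_{\mat{p}}$ be the nearest point to $\bar{\mat{p}}$ in the square $[-2D-1,2D+1]^2$. For the pole $K\mat{e}$, let it be $(2D+1)\mat{e}$. Define
\[
r_{\mat{pq}} = \bigl(\langle \mat{v}_{\mat{p}}-\mat{v}_{\mat{q}},\mat{p}-\mat{q}\rangle - u_{\mat{p}} - u_{\mat{q}}\bigr)/\ell_{\mat{pq}}.
\]
By \eqref{eq:near}, $r_{\mat{pq}}$ is within $O(D^3/K)$ of the following integer.
\begin{itemize}
\item For two grid sites, it is $\norm{\bar{\mat{p}}-\bar{\mat{q}}}^2 - 4$.
\item For a grid site and a hub, it is $\norm{\bar{\mat{p}}-\bar{\mat{q}}}^2 - 2$.
\item For a grid site and a guide, it is $a(a-1)+b^2-2$. Here $a \geq 2$ and $b$ are their nominal offsets across and along the side of the guide.
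\item For two sites that are hubs or guides, it is $\langle \mat{v}_{\mat{p}}-\mat{v}_{\mat{q}},\bar{\mat{p}}-\bar{\mat{q}}\rangle \geq \norm{\mat{v}_{\mat{p}}-\mat{v}_{\mat{q}}}^2 > 0$.
\item For the pole $K\mat{e}$ and a site $\mat{p}$ that is not a pole, it is $2D+1-\langle\mat{v}_{\mat{p}},\mat{e}\rangle$.
\item For two poles $K\mat{e}$ and $K\mat{e}'$, it is $(2D+1)\norm{\mat{e}-\mat{e}'}^2$.
\end{itemize}
In every case, the integer is non-negative, and it is zero exactly for the designed edges. So $r_{\mat{pq}} \geq \frac12$ on stray pairs, and $|r_{\mat{pq}}| = O(D^3/K)$ on designed edges.

The signed defects of $\phi$ sum to zero, because every arc and every supply is counted once with each sign. By \eqref{eq:defect}, $\sum_{\mat{p}} u_{\mat{p}}\deg_{\mat{p}}(\mat{h}) = \sum_{\text{grid }\mat{p}} u_{\mat{p}}(m_{\mat{p}}-\varepsilon)$. Therefore, \eqref{eq:work} applied to $\mat{h}$ reads
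\[
\sum_{\mat{pq}} r_{\mat{pq}}(\mat{y})_{\mat{pq}} + \sum_{\text{grid }\mat{p}} u_{\mat{p}}(m_{\mat{p}}-\varepsilon)
= \sum_{\mat{p}} \langle\mat{v}_{\mat{p}},\mat{F}_{\mat{p}}(\mat{h})\rangle = O(D^3K\varepsilon).
\]
Since $u_{\mat{p}} \geq 1$ at grid sites, we obtain
\begin{equation}
\xi = O(D^3\Delta/K + D^3K\varepsilon).
\label{eq:xi}
\end{equation}

Next, we apply Lemma~\ref{lem:rigid} to the restriction of $\mat{y}$ to the designed edges. At a site $\mat{p}$ that is not a pole, the stray pairs contribute $O(D\xi)$ to $\mat{F}_{\mat{p}}(\mat{h})$. On designed edges, $(\mat{p}-\mat{q})/\ell_{\mat{pq}}$ is within $O(D^2/K)$ of $\mat{d}_{\mat{pq}}$. At an idle grid site, the defect is zero, so $\deg_{\mat{p}}(\mat{h}) = m_{\mat{p}}-\varepsilon$; the stray pairs contribute at most $\xi$ to this degree. At the pole $\mat{p} = K\mat{e}$, the sum of $\mat{y}$ over the rays differs from $\langle\mat{F}_{\mat{p}}(\mat{h}),\mat{e}\rangle$ by $O(\xi + D\Delta/K)$. Hence (a) and (b) hold with
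\[
E = O(D\xi + D^2\Delta/K + K\varepsilon) = O(D^4\Delta/K + D^4K\varepsilon).
\]
There are $O(D^2)$ designed edges, so Lemma~\ref{lem:rigid} gives
\[
\Delta = O(D^4E) = O(D^8\Delta/K + D^8K\varepsilon).
\]
As $K = D^9$ and $D$ is large, the first term on the right is at most $\Delta/2$. We conclude that $\Delta = O(K^2\varepsilon)$, and then $\xi = O(K^2\varepsilon)$ by \eqref{eq:xi}.

By \eqref{eq:defect}, the defect at a grid site $\mat{p}$ is $K^2u_{\mat{p}}(m_{\mat{p}} - \varepsilon - \deg_{\mat{p}}(\mat{h})) = O(K^4\varepsilon)$. Summing over the $O(D^2)$ nodes proves the lemma.
\end{proof}

\begin{theorem}
\label{thm:main}
Let the entries of $\mat{M} \in \mathbb{Z}^{n \times n}$ and $\mat{b} \in \mathbb{Z}^n$ have magnitude at most $2^L$, where $L \geq 1$ is an integer. Let $Q = \{\mat{x} \in [-1,1]^n : \mat{Mx} = \mat{b}\}$. There are $N = O(n^2L^2)$ points in the plane, at most two at each location, a number $f_0$, and an affine map $\pi$ from weightings to $\real^n$ with the following properties.
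\begin{enumerate}[{\em (i)}]
\item Every feasible $\mat{w}$ has $f(\mat{w}) \geq f_0$.
\item The image under $\pi$ of the set of feasible $\mat{w}$ with $f(\mat{w}) = f_0$ is exactly $Q$. In particular, the DKSG optimum is $f_0$ if and only if $Q \neq \emptyset$.
\item If $\mat{w}$ is feasible and $f(\mat{w}) \leq f_0+\varepsilon^2$ for some $\varepsilon \in [0,1]$, then $\pi(\mat{w})$ is a $3^LN^{O(1)}\varepsilon$-solution.
\end{enumerate}
The points, $f_0$, and $\pi$ are given by rationals with $O(\log N)$ bits, and they can be computed in $N(\log N)^{O(1)}$ time.
\end{theorem}
\begin{proof}
Take the diagram of Lemma~\ref{lem:program} with $D = \Theta(nL)$, take its point set, and let $\pi(\mat{w}) = \mat{x}(\phi(\mat{w}))$. Lemma~\ref{lem:anchor} gives (i). Lemmas~\ref{lem:sound} and~\ref{lem:program}(ii) give (iii). The case $\varepsilon = 0$ of (iii) shows that the image in (ii) is contained in $Q$. Lemmas~\ref{lem:program}(i) and~\ref{lem:complete} show that it contains $Q$.

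The ternary digits take $O(n^2L^2)$ time to compute. After that, each tile and each point is determined by $O(1)$ arithmetic operations on numbers with $O(\log N)$ bits.
\end{proof}

The graphs in Lemma~\ref{lem:complete} use only edges from a list of $O(N)$ pairs that is known in advance. So Theorem~\ref{thm:main} remains true if all other weights are fixed at zero. In the terms of~\cite{CW22}, even a perfect choice of $O(N)$ free variables can leave a subproblem that encodes a general linear program.

\subsection{Hardness}

We first remove the coincidences and collinearities.

\begin{lemma}
\label{lem:perturb}
There is a constant $c$ such that the following holds for every $\rho \in (0,N^{-c}]$. Move the $k$-th point of Theorem~\ref{thm:main} by $\rho\,(k,k^2)/(2N^2)$, and let $\tilde{f}$ be the new objective function.
\begin{enumerate}[{\em (i)}]
\item No three of the new points are collinear.
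\item If $Q \neq \emptyset$, some feasible $\mat{w}$ has $\tilde{f}(\mat{w}) \leq f_0 + N^c\rho$.
\item If $\mat{w}$ is feasible and $\tilde{f}(\mat{w}) + N^c\rho \leq f_0+\varepsilon^2$ for some $\varepsilon \in [0,1]$, then $\pi(\mat{w})$ is a $3^LN^{O(1)}\varepsilon$-solution.
\end{enumerate}
\end{lemma}
\begin{proof}
The orientation determinant of three new points is a quadratic polynomial in $\rho$ with a non-zero leading coefficient. Its coefficients are rationals with $O(\log N)$ bits, so it has no root in $(0,N^{-c}]$ when $c$ is large. This proves (i). The weights in Lemma~\ref{lem:complete} are at most 1, and each point moves by at most $\rho$, which proves (ii).

Consider (iii). Apply \eqref{eq:work} to the new points with $\mat{v}_{\mat{p}} = \mat{p}$. It gives $\sum (\mat{w})_{\mat{pq}}\norm{\mat{p}-\mat{q}}^2 \leq N^{O(1)}$. Points that are not twins are at distance at least 1, so the total weight between such points is $N^{O(1)}$.

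Define a weighting $\mat{w}'$ of the original points. For every two distinct locations, spread the total $\mat{w}$-weight between them evenly over the corresponding pairs of points. Give every pair of twins the weight 1. Then $\mat{w}'$ is feasible and $\pi(\mat{w}') = \pi(\mat{w})$.

The edge between two twins cancels in the sum of their forces. Therefore, the force of $\mat{w}'$ at an original point is within $N^{O(1)}\rho$ of the average of the new forces of $\mat{w}$ over the one or two points from that location. By the convexity of the squared norm, $f(\mat{w}') \leq \tilde{f}(\mat{w}) + N^c\rho$. Now apply Theorem~\ref{thm:main}(iii) to $\mat{w}'$.
\end{proof}

\begin{theorem}
\label{thm:P}
Given rational points in the plane and a rational number $\theta$, deciding whether the DKSG optimum is at most $\theta$ is \emph{P}-complete under logarithmic space reductions. This holds under either one of the following restrictions.
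\begin{itemize}
\item All numbers have $O(\log N)$ bits, and at most two points share a location.
\item No three points are collinear.
\end{itemize}
\end{theorem}
\begin{proof}
The problem is in P by~\cite{KTK80}. For hardness, we use the standard encoding of the circuit value problem~\cite{GHR95}. Each gate has a variable $z \in [0,1]$, and the input gates are fixed to their values. A negation gives $z = 1-z'$. A conjunction gives $z \leq z'$, $z \leq z''$, and $z \geq z'+z''-1$. The output is required to be 1. The system is solvable if and only if the circuit accepts.

Add slack variables in $[0,1]$, map $[0,1]$ to $[-1,1]$, and pad the matrix with zeros. We obtain an input for Theorem~\ref{thm:main} with $L = O(1)$. Each tile and each point is determined by one entry of the system and $O(1)$ counters, so the construction runs in logarithmic space. Taking $\theta = f_0$ proves the first case.

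In an $\eta$-solution, induction along the circuit shows that every gate variable is within $2^{O(n)}\eta$ of its truth value. So there is an $\varepsilon = 2^{-O(n)}$ for which the conclusion of Lemma~\ref{lem:perturb}(iii) is impossible when the circuit rejects. Let $\rho$ be a power of 2 with $O(n)$ bits such that $N^c\rho \leq \varepsilon^2/2$, and let $\theta = f_0+\varepsilon^2/2$. By Lemma~\ref{lem:perturb}, the optimum for the new points is at most $\theta$ if and only if the circuit accepts. The new coordinates can also be written in logarithmic space.
\end{proof}

Finally, we return to general NNQ problems. The bound on the optimal solution below is a normalization. Any other known bound reduces to it by scaling the variables, at the cost of adding a multiple of its logarithm to $L$.

\begin{theorem}
\label{thm:NNQ}
Let $\alpha \geq 1$. Suppose that there is an algorithm with the following guarantee. Given $N$ points in the plane with $\Lambda$-bit rational coordinates and no three collinear, it returns in $N^\alpha\Lambda^{O(1)}$ time a feasible DKSG solution whose value is within $2^{-\Lambda}$ of the optimum.

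Consider an NNQ problem with at most $n$ variables, at most $n$ rows in each of $\mat{A}$ and $\mat{B}$, and integer data of magnitude at most $2^L$. Assume that it has an optimal solution with all coordinates in $[0,1]$. Then, for every $\varepsilon \in (0,\frac12]$, one can find in $n^{2\alpha}(L+\log(n/\varepsilon))^{O(1)}$ time a non-negative $\mat{x}$ that violates each constraint by at most $\varepsilon$ and whose value exceeds the optimum by at most $\varepsilon$.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon$ is a power of 2. Let $\Lambda = L+\log(n/\varepsilon)$ and $U = n2^L$, and let $\mathrm{OPT}$ be the optimal value. We replace each square $(\mat{Ax})_k^2$ by a linear expression. For row $k$, introduce variables $g_0,\ldots,g_r \in [0,1]$ with
\[
Ug_0 \geq \pm(\mat{Ax})_k, \qquad g_l \leq 2g_{l-1}, \qquad g_l \leq 2-2g_{l-1} \qquad (1 \leq l \leq r),
\]
and let $G_k = g_0 - \sum_{l=1}^r 4^{-l}g_l$.

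Let $\psi(g) = g-g^2$. For $g' = \min\{2g,2-2g\}$, we have $\psi(g) = (g'+\psi(g'))/4$. The function $g+\psi(g)$ is increasing and 2-Lipschitz on $[0,1]$. So if the constraints hold up to $\eta$, then $\psi(g_{l-1}) \geq (g_l+\psi(g_l))/4 - \eta/2$. Unrolling this gives $G_k \geq g_0^2-\eta$. If instead every $g_l$ with $l \geq 1$ is as large as its constraints allow, then $G_k = g_0^2+4^{-r}\psi(g_r) \leq g_0^2+4^{-r}$.

For a multiple $\theta$ of $\varepsilon/4$, consider the system that consists of these constraints, the bounds $[0,1]$ on the coordinates of $\mat{x}$, the constraints $\mat{Bx} \geq \mat{b}$, and
\[
U^2\sum_k G_k + \mat{a}^t\mat{x} \leq \theta.
\]
For a suitable $r = O(\Lambda)$, the system is solvable whenever $\theta \geq \mathrm{OPT}+\varepsilon/4$. Conversely, take a point that satisfies the system up to a sufficiently small $2^{-O(\Lambda)}$, and clip its coordinates to $[0,1]$. We obtain an $\mat{x}$ that violates the NNQ constraints by at most $\varepsilon$ and has value at most $\theta+\varepsilon/4$. Call such an $\mat{x}$ \emph{good} for $\theta$.

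The objective has magnitude $2^{O(\Lambda)}$ on the unit cube, so we only need $|\theta| \leq 2^{O(\Lambda)}$. Add scaled slack variables, map $[0,1]$ to $[-1,1]$, clear the denominators, and pad. The system now has the form required by Theorem~\ref{thm:main}, with $O(n\Lambda)$ variables and entries of $O(\Lambda)$ bits. It yields $N = O(n^2\Lambda^4)$ points. Perturb them as in Lemma~\ref{lem:perturb} with a sufficiently small $\rho = 2^{-O(\Lambda)}$, run the assumed algorithm with accuracy $2^{-O(\Lambda)}$, and apply $\pi$. If the system is solvable, Lemma~\ref{lem:perturb} shows that we obtain a good $\mat{x}$. Whether the result is good can be checked directly.

A failure implies that $\theta < \mathrm{OPT}+\varepsilon/4$. Binary search with $O(\Lambda)$ trials therefore finds a good $\mat{x}$ for some $\theta \leq \mathrm{OPT}+\varepsilon/2$. The total time is $n^{2\alpha}\Lambda^{O(1)}$.
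\end{proof}

\section{Conclusion}

We showed that the DKSG problem in the plane can express every bounded system of linear constraints with rational data. Its decision version is P-complete, and a high-accuracy algorithm for it gives a high-accuracy solver for bounded NNQ problems. Neither the sparsity nor the planarity of the optimal graph removes this difficulty.

Our results concern worst-case point sets and high accuracy. They do not rule out a fast coarse approximation or a fast algorithm for typical data. They are also consistent with a subquadratic algorithm in the plane, because our $N$ points encode only about $\sqrt{N}$ variables. A natural research problem is whether, in some fixed higher dimension, a sparse linear program can be encoded by a number of points that is nearly linear in its number of non-zero entries.

\end{document}
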